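\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\tX}{\tilde X}
\newcommand{\cK}{\mathcal K}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{^\top}
\allowdisplaybreaks

\title{\textbf{Statistical Inference for Smoothed Support Vector Machines under Class Imbalance: Across the Collapse of the Hinge Loss}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Inference for the linear support vector machine (SVM) assumes a nonzero population slope and an invertible Hessian. Both assumptions fail once class imbalance passes a threshold, because the hinge-loss minimizer collapses to a constant classifier. We show that convolution smoothing with vanishing bandwidth retains a direction in the collapsed phase, and thereby extends the SVM direction across the threshold. At the threshold, in a Gaussian example, no valid interval for a raw coefficient shrinks at a polynomial rate, and a ratio of coefficients has no regular estimator. We nevertheless construct an asymptotically valid interval of length $O_p(n^{-1/2})$ for such a ratio. It holds uniformly over both phases and the transition, for sparsity up to $n^{2/5}$ divided by logarithmic factors. The guarantee requires a compactly supported kernel, sub-Gaussian features, a relevant feature with a Lipschitz conditional density, regularity conditions at the two margins, and two sparse decorrelating vectors. It covers sparse Gaussian discriminant models whose signal and minority proportion are bounded away from zero.
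\end{abstract}

\section{Introduction}

Linear SVMs are a standard tool for classification with many features, and their coefficients are read as evidence about which features matter. Confidence intervals for these coefficients are hard to obtain because the hinge loss has a kink. Zhou et al.\ (2026) convolve the loss with a kernel of small bandwidth $h$ and then debias a Lasso fit. As in earlier work, they assume that one coefficient of the population hinge minimizer is bounded away from zero and that the Hessian there is well conditioned.

These assumptions are restrictive when the classes have unequal sizes. Past a threshold of imbalance the population SVM \emph{collapses}. Its slope is exactly zero, the whole majority class lies on the margin, and no Hessian exists. For Gaussian classes with a common covariance and a 10\% minority, this happens whenever the best achievable area under the ROC curve is below $0.88$. The second simulation design of Zhou et al.\ (2026), with identity covariance, collapses if its class proportions are changed from 50:50 to 30:70. An analyst does not know on which side of the threshold the data lie, and so needs a method that is valid on both sides and in between. This paper supplies one. There are three contributions.

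First, we identify what the smoothed SVM estimates after the collapse. For classes with positive densities and different means, its slope is of order $h$, and the slope divided by $h$ converges to the minimizer of a smooth convex function. Smoothing therefore changes the answer at first order, however small the bandwidth. Joining this limit to the ordinary SVM defines a direction for every class proportion.

Second, we show that the transition cannot be handled by the usual theory. In an explicit Gaussian family, every valid interval for a raw coefficient has length at least of order $(\log n)^{-1/2}$ near the threshold. In the same family, a ratio of coefficients has a kink and admits no regular estimator.

Third, and most importantly, we construct an interval for a ratio of coefficients that has asymptotically valid coverage and root-$n$ length, uniformly across the transition. The conditions are Assumptions~\ref{a1}--\ref{a5} below together with $s\log^{20}(np)\le n^{2/5}$, where $s$ is the sparsity. They put no lower bound on the size of the SVM slope or on the distance to the threshold. The key fact is that the scale of the slope, although poorly identified, moves the direction by at most a constant times the amount by which it moves its own estimating equation. We also show that, under the same conditions, the direction of the smoothed Lasso converges at the rate $\sqrt{s/n}$ up to logarithms.

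\subsection{Related literature}

Koo et al.\ (2008) gave the Bahadur representation of the linear SVM, and Rybak et al.\ (2025) studied inference with the smoothed loss of Wang et al.\ (2023). High-dimensional intervals were developed by Lian and Fan (2018), Liang et al.\ (2024) and Zhou et al.\ (2026). All of these work with a nonzero slope and an invertible Hessian. At the bandwidth prescribed in the last paper, its scaling condition also requires $s^9\log^{11}p=o(n)$.

The collapse itself is known. Rifkin et al.\ (1999) characterized it for a finite sample. The criterion in Theorem~\ref{t1} is a population form of theirs, expressed through the zonoid regions of Koshevoy and Mosler (1997). The usual remedy is to reweight the classes, which changes the loss and in general the target; see Chang et al.\ (2026) for binary choice models. Our limiting loss sees the minority class only through its mean, as in infinitely imbalanced logistic regression (Owen, 2007) and calibrated propensity estimation (Tan, 2020). Here this occurs at a fixed class proportion. Expansions that are linear in a smoothing parameter are known for linear programs (Cominetti and San Mart\'in, 1994). To our knowledge, no earlier work gives inference for the SVM direction in the collapsed phase or across the transition.

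Our procedure uses the decorrelated score of Ning and Liu (2017) and a variant of CLIME (Cai et al., 2011). Taking a union over a confidence set for a nuisance parameter goes back to Berger and Boos (1994), and inverting a score test under weak identification to Stock and Wright (2000). The argument that a kink excludes regular estimation is that of Hirano and Porter (2012). The Lasso analysis at a fixed scale follows Belloni and Chernozhukov (2011).

\subsection{Organization of the paper}

Section~\ref{s2} defines the target and the interval. Section~\ref{s3} states the results, and Section~\ref{s4} discusses their limits. All proofs are in Appendix~\ref{app}.

\subsection{Notations}

We observe $Y\in\{-1,1\}$ and $X\in\mathbb R^p$. The indicator $D=1\{Y=1\}$ marks the minority class, $\pi=E(D)\le1/2$, $\rho=\pi/(1-\pi)$, and $\mu_d=E(X\mid D=d)$. Let $\tX=(1,X\T)\T$, indexed by $0,\dots,p$, and let $W$ be $\tX$ with $X_1$ removed. Coordinate vectors are $e_k$, and $\beta_{-0}$ is the slope of $\beta$. The norm $\|\cdot\|$ is the Euclidean or operator norm. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $z_a=\Phi^{-1}(1-a)$. Sample averages are denoted by $\Pn$, and $L=\log(np)$. The constants $c,C$, and those in $\lesssim$, depend only on the kernel and on the constant $M$ of Section~\ref{s32}.

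\section{Methodology}\label{s2}

\subsection{The SVM direction under class imbalance}

Throughout, $K$ is a symmetric Lipschitz probability density that is positive on $(-1,1)$ and zero elsewhere, such as the Epanechnikov kernel. Let $\cK$ be its distribution function, $K_b(x)=K(x/b)/b$, and $\psi(x)=\int_{-\infty}^x\cK$. The smoothed hinge loss is $l_h(x)=h\psi\{(1-x)/h\}$, and $l_0(x)=(1-x)_+$. Let $\beta^h$ minimize $E\,l_h(Y\tX\T\beta)$, and write $\beta^*$ for $\beta^0$.

The classifier $\beta=-e_0$ assigns everyone to the majority class. Write $\beta=-e_0+\delta$, and define the weights
\[
g_{b,y}(x)=(1-D)\,\cK(x/b)-D\,\cK\{(y-x)/b\},\qquad b\ge0,\quad 0<y\le\infty,
\]
with $\cK(x/0)=1\{x>0\}$ and $\cK(\infty)=1$. The gradient of the smoothed loss is $\tX g_{h,2}(\tX\T\delta)$. If $\delta=tv$ with $t>0$, the first-order condition is
\begin{equation}\label{ee}
E\{\tX\,g_{b,y}(\tX\T v)\}=0
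\end{equation}
with $(b,y)=(h/t,2/t)$. Equation (\ref{ee}) is unchanged when $(v,b,y)$ is multiplied by a positive number.

As $h\to0$ there are two possibilities. If $t$ stays away from zero, then $b\to0$ and (\ref{ee}) becomes the ordinary SVM equation. If $t$ is of order $h$, then $y\to\infty$ and (\ref{ee}) becomes the first-order condition of
\[
\Lambda(\gamma)=E\{(1-D)\psi(\tX\T\gamma)-D\,\tX\T\gamma\}.
\]
We call a solution $v$ of (\ref{ee}) with $b=0$ or $y=\infty$ an \emph{SVM direction}. The two branches meet at $(b,y)=(0,\infty)$.

We normalize by a relevant feature $X_1$, oriented so that $v_1>0$. Thus $\tX\T v=S_w:=X_1+W\T w$. The target is $w_j^*$ for a given $j\ge2$. When the SVM does not collapse, $w_j^*=\beta_j^*/\beta_1^*$ exactly.

\subsection{A confidence interval across the transition}

Write $g_t=g_{h/t,2/t}$. Near the threshold the scale $t$ cannot be estimated well, so we do not linearize in it. For each candidate $t$ we compute a debiased estimate $T_1(t)$ of $w_j^*$ and a decorrelated score $T_2(t)$ for the scale. We then keep every $t$ that the score does not reject.

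The data are split into three folds of size $n$. The second fold serves only to sharpen the estimate of the scale. Set
\[
\lambda=L^2n^{-1/2},\qquad \lambda'=L^2n^{-2/5},\qquad r_2=n^{-3/20},\qquad r_3=Ln^{-1/5},
\]
and let $\mathcal B_r=\{u+u':\|u\|_\infty\le\lambda',\ \|u'\|\le r\}$.

\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item On fold 1, let $\hat\beta$ minimize $\Pn l_h(Y\tX\T\beta)+\lambda\|\beta_{-0}\|_1$. Put $t_1=\hat\beta_1$, and define $\hat w$ and $\hat S=S_{\hat w}$ by $\tX\T\hat\beta=-1+t_1\hat S$.
\item For $k=2,3$, with $\Pn$ the average over fold $k$, do the following.
\begin{enumerate}
\item With $b=\max(h/t_{k-1},n^{-1/5})$ and $y=2/t_{k-1}$, compute
\[
\hat H=\Pn\{WW\T g'_{b,y}(\hat S)\},\qquad \hat x=\Pn\{WX_1g'_{b,y}(\hat S)\}.
\]
\item Let $\hat\theta$ minimize $\|\theta\|_1$ subject to $\hat H\theta-e_j\in\mathcal B_{r_k}$. Let $\hat\omega$ minimize $\|\omega\|_1$ subject to $\hat H\omega+\hat x\in\mathcal B_{r_k}$.
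\item With $V_1=W\T\hat\theta$ and $V_2=X_1+W\T\hat\omega$, put
\[
T_1(t)=\hat w_j-\Pn\{V_1g_t(\hat S)\},\quad T_2(t)=\Pn\{V_2g_t(\hat S)\},\quad \hat\sigma_i^2(t)=\Pn\{V_i^2g_t^2(\hat S)\}.
\]
\item Let $\mathcal T=\{t>0:|\Pn\{\hat Sg_t(\hat S)\}|\le n^{-1/4}\}$, and let $t_k$ minimize $|T_2|$ over $\mathcal T$.
\end{enumerate}
\item Using the quantities from fold 3 and $z=z_{\alpha/4}$, output the convex hull $\mathrm{CI}$ of
\[
\bigcup_{t\in\mathcal T:\ |T_2(t)|\le z\hat\sigma_2(t)/\sqrt n}\big[\,T_1(t)-z\hat\sigma_1(t)/\sqrt n,\ T_1(t)+z\hat\sigma_1(t)/\sqrt n\,\big].
\]
\end{enumerate}
If $t_1\le0$ or a step is undefined, the output is $\mathbb R$. The algorithm consists of convex programs and one-dimensional searches. It uses neither the sparsity nor knowledge of the phase.

\section{Theoretical properties}\label{s3}

\subsection{Properties of the population target}

Let $\mathrm{ES}_\rho(u)$ be the mean of the upper $\rho$-tail of $u\T X$ in the majority class, and put
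\[
\chi=\max_{\|u\|=1}\{u\T\mu_1-\mathrm{ES}_\rho(u)\}.
\]

\begin{theorem}\label{t1}
Suppose that both classes have everywhere positive densities and finite means, with $\mu_0\ne\mu_1$.
\begin{enumerate}
\item[(a)] If $\chi>0$, every $\beta^*$ has nonzero slope, and $\beta^*+e_0$ solves (\ref{ee}) with $(b,y)=(0,2)$.
\item[(b)] If $\chi<0$, then $\beta^*=-e_0$. The function $\Lambda$ has a unique minimizer $\gamma$, which has nonzero slope and solves (\ref{ee}) with $(b,y)=(1,\infty)$. Moreover, $(\beta^h+e_0)/h\to\gamma$ as $h\to0$.
\item[(c)] If $\chi=0$, then $\beta^*=-e_0$, and (\ref{ee}) with $(b,y)=(0,\infty)$ has a solution with nonzero slope.
\end{enumerate}
For Gaussian classes with a common covariance and Mahalanobis distance $m$, the sign of $\chi$ is that of $m-m_c$, where $m_c=\phi(z_\rho)/\rho$.
\end{theorem}

In case (b), the weights $\cK(\tX\T\gamma)$ make the majority class match the size and mean of the minority class. The direction $\gamma$ ranks observations even though the SVM labels them all alike. The figures in the introduction follow from $m_c\approx1.70$ at $\pi=0.1$ and $m_c\approx0.92$ at $\pi=0.3$; the simulation design mentioned there has $m\approx0.81$.

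To see what is impossible at the threshold, fix $\pi<1/2$ and $p\ge2$. Let $P_m$ have $X\mid D=0\sim N(0,I)$ and $X\mid D=1\sim N(me_1,\Sigma_1)$, where $\Sigma_1=I+(e_1e_2\T+e_2e_1\T)/2$.

\begin{theorem}\label{t2}
Consider $n$ independent observations from $P_m$.
\begin{enumerate}
\item[(a)] Suppose an interval covers $\beta_1^*$ with probability at least $1-\alpha$ at both $m=m_c\pm1/n$. Then under either law its length is at least $c_\pi/\sqrt{\log n}$ with probability at least $1-2\alpha-o(1)$, where $c_\pi>0$.
\item[(b)] As $m\to m_c$,
\[
w_2^*(m)=-\frac{(m-m_c)_+}{2m_c}+o(|m-m_c|).
\]
No estimator $\tilde w$ is such that $\sqrt n\{\tilde w-w_2^*(m_n)\}$ has the same limit law under $m_n=m_c+x/\sqrt n$ for all $x\in\mathbb R$.
\end{enumerate}
\end{theorem}

Part (a) is the reason for working with ratios. Part (b) shows that no debiased estimator of a ratio has a single normal limit throughout the transition. This is why Algorithm 1 searches over the scale.

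\subsection{Properties of the estimator and the interval}\label{s32}

Let $M\ge1$ be fixed. The law of the data, $p$, $s$ and $h\in(0,1]$ may all vary with $n$.

\begin{assumption}\label{a1}
$E\exp\{(u\T\tX)^2/M^2\}\le2$ for all unit vectors $u$.
\end{assumption}

\begin{assumption}\label{a2}
The conditional density $f(\cdot\mid W,D)$ of $X_1$ is bounded by $M$ and is $M$-Lipschitz.
\end{assumption}

\begin{assumption}\label{a3}
Equation (\ref{ee}) holds with $\tX\T v=S_*:=S_{w^*}$ and $(b,y)=(b^*,y^*)$, where $\|w^*\|_0\le s$, $\|w^*\|\le M$, $b^*\le M$ and $y^*\ge2/M$. In addition, one of the following holds:
(i) $h\le n^{-1/3}$, and $b^*=0$ or $y^*=\infty$;
(ii) $(b^*,y^*)=(h/t,2/t)$ for some $t>0$.
\end{assumption}

For the last two assumptions, let $U$ have density $K$, and define
\begin{align*}
A_d(x,w)&=E[1\{D=d\}f(x-W\T w\mid W,d)\,WW\T],\\
H(w;b,y)&=E_U\{A_0(bU,w)+A_1(y+bU,w)\},\\
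q(w;b,y)&=E_U\{bU\,A_0(bU,w)+(y+bU)A_1(y+bU,w)\}\,e_0.
\end{align*}
The terms in $A_1$ are zero when $y=\infty$. For $b>0$, the last two quantities equal $E\{WW\T g'_{b,y}(S_w)\}$ and $E\{WS_wg'_{b,y}(S_w)\}$. Write $H$ and $q$ for their values at $(w^*;b^*,y^*)$.

\begin{assumption}\label{a4}
$A_0(0,w^*)\succeq I/M$, and $\|E(W\mid S_*,D=1)\|\le M(1+|S_*|)$.
\end{assumption}

\begin{assumption}\label{a5}
The vectors $\theta=H^{-1}e_j$ and $\omega=w^*-H^{-1}q$ are $s$-sparse.
\end{assumption}

Assumptions~\ref{a1}, \ref{a2} and \ref{a5} correspond to the tail, density and sparse inverse Hessian conditions of Zhou et al.\ (2026). Under Assumption~\ref{a3}(i) the target is the SVM direction, which does not depend on $h$. Under (ii) it is $\beta_j^h/\beta_1^h$, for any bandwidth. The bound on $\|w^*\|$ says that $X_1$ matters relative to the other features; $\beta_1^*$ itself may be tiny or zero. Assumption~\ref{a4} asks for a nondegenerate majority density at the majority margin, and for minority conditional means that grow at most linearly. The minority class may have no mass at all near its margin.

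\begin{theorem}\label{t3}
Under Assumptions~\ref{a1}--\ref{a5} and $1\le s\le n^{2/5}/L^{20}$, with probability tending to one, $\hat\beta_1>0$ and
\[
\|\hat w-w^*\|\le CL^2\sqrt{s/n},\qquad \|\hat w-w^*\|_1\le CL^2s/\sqrt n.
\]
\end{theorem}

Thus the direction of the smoothed Lasso attains the usual sparse rate up to logarithms in every phase. The theorem also shows that the orientation of $X_1$ can be read from the sign of $\hat\beta_1$. The next theorem is our main result.

\begin{theorem}\label{t4}
Under the conditions of Theorem~\ref{t3}, for fixed $\alpha\in(0,1)$, the output of Algorithm 1 satisfies
\[
\liminf_{n\to\infty}P(w_j^*\in\mathrm{CI})\ge1-\alpha,\qquad \mathrm{length}(\mathrm{CI})=O_p(n^{-1/2}).
\]
\end{theorem}

The sequence of laws is arbitrary, so both conclusions hold uniformly over the class defined by the assumptions. In particular, $\chi$ may have either sign and may tend to zero at any rate. The assumptions can be verified across the transition in the standard Gaussian model.

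\begin{corollary}\label{c1}
Let $X\mid D\sim N(\mu_D,\Sigma)$ and $\nu=\Sigma^{-1}(\mu_1-\mu_0)$. Suppose that for a fixed $M_0$ the eigenvalues of $\Sigma$ lie in $[1/M_0,M_0]$, $\|\mu_0\|,\|\mu_1\|\le M_0$, and $\nu_1\ge1/M_0$. Suppose that $\nu$ and columns $1$ and $j$ of $\Sigma^{-1}$ are supported in a common set of size $s-1$. If $s\le n^{2/5}/L^{20}$ and $h\le n^{-1/3}$, then Theorem~\ref{t4} holds for the Bayes ratio $w_j^*=\nu_j/\nu_1$, uniformly over $\pi\in[1/M_0,1/2]$.
\end{corollary}

\section{Discussion}\label{s4}

Class imbalance destroys the scale of the SVM slope. With smoothing, the direction survives and supports root-$n$ inference in high dimensions. This also bears on the one-versus-rest extension suggested by Zhou et al.\ (2026), since its binary subproblems are typically imbalanced.

The results have several limits. Our assumptions implicitly keep the minority proportion and the signal away from zero, so rare events and the global null are not covered. In the collapsed phase the target can depend on the kernel, although it does not in Corollary~\ref{c1}. The proofs use compact support and do not include the Gaussian kernel. Sample splitting and the Bonferroni step make the interval conservative, and we do not claim that its constant or the sparsity condition is optimal. We treat offline data only, and the tuning is asymptotic and has not been evaluated numerically.

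\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem~\ref{t1}}

Let $\Lambda_0(\delta)=E\{(1-D)(\tX\T\delta)_+-D\tX\T\delta\}$, which is convex and positively homogeneous. Since $\psi(x)=x+\psi(-x)$, and likewise for $x_+$,
\begin{align}
E\,l_0\{Y\tX\T(-e_0+\delta)\}&=2\pi+\Lambda_0(\delta)+E\{D(\tX\T\delta-2)_+\},\label{id0}\\
E\,l_h\{Y\tX\T(-e_0+h\gamma)\}&=2\pi+h\big[\Lambda(\gamma)+E\{D\psi(\tX\T\gamma-2/h)\}\big].\label{idh}
\end{align}
The formula $\mathrm{ES}_\rho(u)=\inf_a[a+\rho^{-1}E\{(u\T X-a)_+\mid D=0\}]$ of Rockafellar and Uryasev (2000) gives
\begin{equation}\label{es}
\inf_{\delta:\ \delta_{-0}=u}\Lambda_0(\delta)=\pi\{\mathrm{ES}_\rho(u)-u\T\mu_1\}.
\end{equation}
The hinge risk is coercive because both densities are positive. Every classifier with zero slope has risk at least $2\pi$.

(a) Some $\delta$ has $\Lambda_0(\delta)<0$. Along $t\delta$, the last term of (\ref{id0}) is $o(t)$ as $t\downarrow0$. So the minimal risk is below $2\pi$, and every minimizer has nonzero slope. The risk is differentiable there, which gives (\ref{ee}).

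If $\chi\le0$ then $\pi<1/2$, because $\chi=\|\mu_1-\mu_0\|$ when $\rho=1$. Hence $\Lambda_0(\pm e_0)>0$, and $\Lambda_0\ge0$ by (\ref{es}). The last term of (\ref{id0}) is positive for every nonzero slope, so $\beta^*=-e_0$.

(b) Here $\Lambda\ge\Lambda_0>0$ away from the origin, so $\Lambda$ is coercive. A minimizer $\gamma$ solves (\ref{ee}), and a zero slope would force $\mu_0=\mu_1$. The function $\psi$ is strictly convex on $(-1,1)$, and the slab $|\tX\T\gamma|<1$ is open and nonempty. Hence $\gamma$ is unique. The bracket in (\ref{idh}) is convex and converges pointwise to $\Lambda$, so its minimizers converge to $\gamma$.

(c) Take a maximizing $u$ and the intercept that attains (\ref{es}). The resulting $v$ has $\Lambda_0(v)=0$. It therefore minimizes $\Lambda_0$ and solves (\ref{ee}).

Finally, for a Gaussian majority class, $\mathrm{ES}_\rho(u)=u\T\mu_0+m_c(u\T\Sigma u)^{1/2}$. \qed

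\subsection{Proof of Theorem~\ref{t2}}

Under $P_m$ we have $\chi=m-m_c$.

(a) At $m=m_c-1/n$, $\beta_1^*=0$. At $m=m_c+1/n$, (\ref{es}) gives $\Lambda_0(\delta)\ge-\pi(\delta_1)_+/n$, with equality for $\tX\T\delta=t(X_1-z_\rho)$ and $t>0$. For $t=c/\sqrt{\log n}$ with $c$ small, the last term of (\ref{id0}) is at most $n^{-2}$. Comparing risks gives $\beta_1^*\ge t-1/(\pi n)\ge t/2$. The two sample laws have Kullback--Leibler divergence $O(1/n)$. So under either law the interval contains both values of $\beta_1^*$ with probability at least $1-2\alpha-o(1)$.

(b) For $m<m_c$, $\Lambda$ is even in its second slope coordinate, so $w_2^*=0$. For $m=m_c$, (\ref{es}) forces the slope to be a multiple of $e_1$.

For $m>m_c$, write $\tX\T(\beta^*+e_0)=t(u\T X-a)$ with $\|u\|=1$ and $t>0$. Put $\sigma^2=u\T\Sigma_1u$, $z=(a+2/t-mu_1)/\sigma$ and $\xi=\phi(z)/\sigma$. Equation (\ref{ee}) reads
\[
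\Phi(-a)=\rho\Phi(z),\qquad \rho^{-1}\phi(a)u+\xi\Sigma_1u=m\Phi(z)e_1.
\]
As $m\downarrow m_c$, convexity and Theorem~\ref{t1}(c) give $\beta^*\to-e_0$. Hence $z\to\infty$, $\xi\to0$ and $1-\Phi(z)=o(\xi)$. The first equation gives $a=z_\rho+o(\xi)$, and the second becomes
\[
(m_cI+\xi\Sigma_1)u=me_1+o(\xi).
\]
Thus $u=e_1+O(\xi)$ and $u_1=1-O(\xi^2)$. The first two coordinates give $m-m_c=\xi+o(\xi)$ and $m_cu_2=-\xi/2+o(\xi)$. This proves the expansion.

Suppose that a common limit law exists, with characteristic function $\varphi$. The family $P_m$ is locally asymptotically normal. By Theorem 7.10 of van der Vaart (1998), the limit laws of $\sqrt n\,\tilde w$ are then the laws of a randomized statistic $T$ in a Gaussian shift experiment with parameter $x$. So
\[
E_xe^{i\tau T}=\varphi(\tau)\exp\{-i\tau x_+/(2m_c)\}.
\]
The left side is analytic in $x$. For small $\tau\ne0$ the right side is not differentiable at $x=0$, a contradiction. \qed

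\subsection{Population lemmas}

From now on the conditions of Theorem~\ref{t3} hold and $n$ is large. Put $\eps=\lambda\sqrt s$. Then
\[
L\le n^{1/50},\qquad \eps\le n^{-3/10}L^{-8},\qquad s\lambda\to0,\qquad s\lambda'\to0.
\]
We often use that the weights are mixtures of indicators:
\begin{equation}\label{mix}
g_{b,y}(x)=E_U[(1-D)1\{x>bU\}-D\,1\{x<y+bU\}].
\end{equation}
We also use that $E(|V|1_B)\lesssim\sqrt L\,P(B)+n^{-4}$ for any event $B$ and any $V$ with bounded sub-Gaussian norm.

\begin{lemma}\label{l1}
Let $\|w\|,\|w'\|\le2M$ and $\eta=|x-x'|+\|w-w'\|$. Then $\|A_d(x,w)\|\lesssim e^{-cx^2}$,
\[
\|A_d(x,w)-A_d(x',w')\|\lesssim\eta,\qquad \|xA_d(x,w)-x'A_d(x',w')\|\lesssim\sqrt L\,\eta+n^{-2}.
\]
\end{lemma}

\begin{proof}
The Lipschitz property gives $f(x-W\T w\mid W,D)^2\le2M\,P(|S_w|\ge|x|\mid W,D)$. The first bound follows by Cauchy--Schwarz. The second is immediate from Assumptions~\ref{a1} and \ref{a2}. For the third, both terms are $O(n^{-2})$ if $|x|,|x'|\ge C\sqrt L$. Otherwise, say $|x|\le C\sqrt L$, and write the difference as $x\{A_d(x,w)-A_d(x',w')\}+(x-x')A_d(x',w')$.
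\end{proof}

Write $H_t$ and $q_t$ for $H(w^*;h/t,2/t)$ and $q(w^*;h/t,2/t)$. Abbreviate $A_d(x)=A_d(x,w^*)$, and let $f_d(x)=e_0\T A_d(x)e_0$ be the subdensity of $S_*$ on $\{D=d\}$.

\begin{lemma}\label{l2}
There is $t^*\in[h/M,M]$ with
\[
\|E\{\tX g_{t^*}(S_*)\}\|\lesssim n^{-3/5},\qquad \|H_{t^*}-H\|+\|q_{t^*}-q\|\lesssim n^{-3/10}.
\]
\end{lemma}

\begin{proof}
Under Assumption~\ref{a3}(ii), take $t^*=2/y^*$. Under (i), take $t^*=\max(2/y^*,1/L)$ if $b^*=0$, and $t^*=\min(h/b^*,1/L)$ otherwise. Then $(b,y)=(h/t^*,2/t^*)$ satisfies $0\le b^2-b^{*2}\le h^2L^2$. Also, either $y=y^*$, or both $y-b$ and $y^*$ are at least $L$. By Lemma~\ref{l1}, changing $y^*$ to $y$ changes every quantity by $O(n^{-2})$.

By (\ref{mix}) and $E(U)=0$,
\[
\partial_bE\{Wg_{b,y}(S_*)\}=-E_U[U\{A_0(bU)+A_1(y+bU)\}]e_0=O(b).
\]
With $S_*$ in place of $W$, the derivative is similarly $O(\sqrt L\,b+n^{-2})$. Changing $b^*$ to $b$ therefore moves the score by $O(L^{5/2}h^2+n^{-2})$. It moves $H$ and $q$ by $O(L^{3/2}h+n^{-2})$. Now use $h\le n^{-1/3}$.
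\end{proof}

Let $Q=X_1+W\T\omega=S_*-W\T H^{-1}q$. We measure the distance from $t$ to $t^*$ by
\[
R(t)=E[S_*\{g_t(S_*)-g_{t^*}(S_*)\}].
\]
Put $a_t=E\{S_*^2g_t'(S_*)\}\ge0$. Since $g_t(x)$ is a function of $tx$, we have $t\,\partial_tg_t(x)=xg_t'(x)$. Hence
\begin{equation}\label{flow}
tR'(t)=a_t,\qquad t\,\partial_tE\{Wg_t(S_*)\}=q_t.
\end{equation}
In particular, $R$ is continuous and nondecreasing. The curvature $a_t$ can be arbitrarily small. The next lemma shows that all other quantities are controlled by $R$ regardless.

\begin{lemma}\label{l3}
There is a constant $T_0\ge M$ with $R\{h/(2M)\}\le-c$ and $R(T_0)\ge c$. For $h/(2M)\le t\le T_0$ the following hold.
\begin{enumerate}
\item[(a)] $cI\preceq H_t\preceq CI$, $\ \|q_t\|\lesssim a_t\lesssim1$, and $a_t-q_t\T H_t^{-1}q_t\gtrsim a_t$.
\item[(b)] $\|H_t-H\|+\|q_t-q\|\lesssim L|R(t)|^{1/2}+n^{-3/10}$.
\item[(c)] If $|R(t)|\le2n^{-1/4}$, there is $k_t\in[c,C]$ such that, whenever $\Delta=w-w^*$ has norm $O(\eps)$,
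\begin{align*}
E\{Qg_t(S_w)\}&=k_tR(t)+O\{|R(t)|/L+n^{-3/5}\},\\
E\{\theta\T Wg_t(S_w)\}&=\Delta_j+O\{|R(t)|+n^{-3/5}\},\\
\|E\{Wg_t(S_w)\}\|&\lesssim\|\Delta\|+|R(t)|+n^{-3/5}.
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
Write $b=h/t$ and $y=2/t$. By Assumption~\ref{a4} and Lemma~\ref{l1}, $A_0(x)\succeq cI$ for $|x|\le c$. So for $b\le2M$, the majority part of $H_t$ is at least $cI$, and the majority part of $a_t$ is of exact order $b^2$. Integrating (\ref{flow}) gives
\begin{equation}\label{bb}
|b^2-(h/t^*)^2|\lesssim|R(t)|,\qquad t\ge h/(2M).
\end{equation}
As $h/t^*\le M$, this gives $R\{h/(2M)\}\le-c$. Next,
\[
E\{S_*g_t(S_*)\}\ge E\{(1-D)(S_*)_+\}-b-(y+b)\ge c-4/t.
\]
With Lemma~\ref{l2}, this gives $T_0$. For $t\le T_0$, the minority threshold $x_t=(2+hU)/t$ is at least $1/T_0$.

(a) The upper bounds on $H_t$ and $a_t$ follow from Lemma~\ref{l1}. The majority part of $q_t$ is $E_U[bU\{A_0(bU)-A_0(0)\}]e_0=O(b^2)$. For $x\ge1/T_0$, Assumption~\ref{a4} gives $\|xA_1(x)e_0\|\lesssim x^2f_1(x)$. Together these give $\|q_t\|\le C_1a_t$.

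The last quantity in (a) is the minimum over $\zeta$ of $J(\zeta)=E\{(S_*+W\T\zeta)^2g_t'(S_*)\}$. Let $J_0$ be the majority part of $J$. Discarding the event $|S_*+W\T\zeta|\le\eta b$, which has probability at most $2M\eta b$, gives
\[
J_0(\zeta)\ge\eta^2b^2(c-2M\eta\|K\|_\infty).
\]
So $J_0(\zeta)\gtrsim b^2$, on taking $\eta$ to be a small constant. Also $J_0(\zeta)\ge c\|\zeta\|^2-Cb^2$. The two bounds together give $J(\zeta)\gtrsim\|\zeta\|^2$. If $\|\zeta\|\ge1/(4C_1)$, then $J(\zeta)\gtrsim1\gtrsim a_t$. Otherwise $J(\zeta)\ge a_t-2\|\zeta\|\|q_t\|\ge a_t/2$.

(b) The majority parts of $H_t-H_{t^*}$ and $q_t-q_{t^*}$ are $O(|b-h/t^*|)$. By (\ref{bb}) this is $O(|R(t)|^{1/2})$.

For the minority parts, let $F(x)=f(x-W\T w^*\mid W,1)$. For $1/T_0\le x\le x'$ and $i\in\{0,1\}$,
\[
|x^iF(x)-x'^iF(x')|^2\le|x^{2i}F(x)^2-x'^{2i}F(x')^2|\lesssim\int_x^{x'}z^2F(z)\,dz,
\]
because $F$ and $|F'|$ are at most $M$. Let $B$ be the event that $D=1$ and $S_*$ lies between $x_t$ and $x_{t^*}$. By Cauchy--Schwarz, the minority parts are $O[\{E(S_*^21_B)\}^{1/2}]$.

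The two classes contribute to $R(t)$ with the same sign, and the minority contribution has absolute value $E(S_*1_B)$. Truncating $S_*$ at $C\sqrt L$ therefore gives $E(S_*^21_B)\lesssim\sqrt L|R(t)|+n^{-4}$. Lemma~\ref{l2} completes (b). Taking $t=t^*$ in (a) and (b) shows that $c\le\|\theta\|\le C$ and $\|\omega\|\le C$.

(c) By (\ref{flow}), (a) and Lemma~\ref{l2}, $\|E\{Wg_t(S_*)\}\|\lesssim|R(t)|+n^{-3/5}$. For $u$ between $t^*$ and $t$,
\[
u\,\partial_uE\{Qg_u(S_*)\}=(a_u-q_u\T H_u^{-1}q_u)+(H_u^{-1}q_u-H^{-1}q)\T q_u.
\]
By (a) and (b), the first term lies in $[ca_u,a_u]$ and the second is $o(1)a_u$. Integrating gives $E\{Qg_t(S_*)\}=k_tR(t)+O(n^{-3/5})$.

It remains to move from $w^*$ to $w$. For $V=u\T\tX$ with $\|u\|\lesssim1$, Taylor's formula and Lemma~\ref{l1} give
\[
E\{Vg_t(S_w)\}=E\{Vg_t(S_*)\}+\Delta\T E\{WVg_t'(S_*)\}+O(\sqrt L\|\Delta\|^2+n^{-2}).
\]
This yields the third claim. The coefficient of $\Delta$ is $q_t-H_tH^{-1}q$ for $V=Q$, and $H_t\theta$ for $V=\theta\T W$. By (b), replacing these by $0$ and $e_j$ costs at most a constant times
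\[
\eps L|R(t)|^{1/2}+\eps n^{-3/10}\le|R(t)|/L+L^3\eps^2+n^{-3/5}.
\]
Since $L^3\eps^2\le n^{-3/5}$, the first two claims follow.
\end{proof}

\subsection{An empirical process bound}

\begin{lemma}\label{l4}
Let $V$ and $S$ be fixed functions of an observation, where $V$ has bounded sub-Gaussian norm.
\begin{enumerate}
\item[(a)] The quantity $\sup_x|(\Pn-E)V1\{S>x\}|$ has expectation $O(n^{-1/2})$. It is at most $C\sqrt{L/n}$ with probability at least $1-(np)^{-2}$. The same holds with $S\ge x$.
\item[(b)] With probability tending to one, for all $x\in\mathbb R$ and $\|\Delta\|_1\le1$,
\[
\big|(\Pn-E)V\{(S_*+W\T\Delta-x)_+-(S_*-x)_+\}\big|\lesssim\sqrt{L/n}\,\|\Delta\|_1+1/n.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Symmetrize with Rademacher signs $\sigma_i$.

(a) After ordering by $S_i$, the supremum is at most the largest absolute partial sum of $\sigma_iV_i/n$. By L\'evy's inequality, its moments and exponential moments are at most twice those of the absolute full sum, which is sub-Gaussian.

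(b) Fix $x$ and a radius $r$. The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) bounds the exponential moments of the supremum over $\|\Delta\|_1\le r$ by those of $4r\|n^{-1}\sum_i\sigma_iV_iW_i\|_\infty$. The summands are sub-exponential. So the supremum is at most $Cr\sqrt{L/n}$ with probability at least $1-(np)^{-4}$.

Take a union over dyadic $r\in[1/n,1]$ and over a grid of mesh $1/n$ in $[-n,n]$. Moving $x$ to the grid costs at most $2(\Pn+E)|V|/n$. For $|x|>n$, replace $x$ by $\pm n$. With probability tending to one this leaves all sample values unchanged, and it changes the expectation by $o(1/n)$.
\end{proof}

\subsection{Proof of Theorem~\ref{t3}}

We also prove that $|R(t_1)|\lesssim\eps$. All statements hold with probability tending to one.

For $\beta_1=t>0$, the Lasso objective equals $t\{\Pn F_t(w)+\lambda+\lambda\|w_{-0}\|_1\}$, where
\[
F_t(w)=E_U\{(1-D)(S_w-bU)_++D(y+bU-S_w)_+\},\qquad (b,y)=(h/t,2/t).
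\]
Let $\hat w_t$ be any minimizer for this $t$. Let $C_0\ge1$ be a constant chosen below. By Lemma~\ref{l3} there are $t_-<t^*<t_+$ with $R(t_\pm)=\pm C_0\eps$.

\emph{Step 1: the direction at a given scale.} Let $t\in[t_-,t_+]$. Suppose $\|\Delta\|_1\le c$, and $w^*+\Delta$ has objective no larger than that of $w^*$. Lemmas~\ref{l1} and \ref{l3} give
\[
E\{F_t(w^*+\Delta)-F_t(w^*)\}\ge c\|\Delta\|^2-CC_0\eps\|\Delta\|.
\]
By Lemma~\ref{l4}(b), the empirical difference is within $\lambda\|\Delta\|_1/2+C/n$ of this, simultaneously for all $t$. Here we write $(x-S)_+=(S-x)_+-(S-x)$, and the linear term is the limiting case $x\to-\infty$ of the lemma. Splitting the penalty over the support of $w^*$, with the intercept included, gives
\[
c\|\Delta\|^2+\tfrac12\lambda\|\Delta\|_1\le(CC_0\eps+2\lambda\sqrt{s+1})\|\Delta\|+C/n.
\]
Hence
\begin{equation}\label{las}
\|\Delta\|\lesssim C_0\eps,\qquad \|\Delta\|_1\lesssim C_0^2s\lambda=o(1).
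\end{equation}
If $\|\hat w_t-w^*\|_1>c$, convexity would produce such a $\Delta$ with $\|\Delta\|_1=c$, a contradiction. So (\ref{las}) holds for $\Delta=\hat w_t-w^*$ and all $t\in[t_-,t_+]$.

\emph{Step 2: the empirical score for the scale.} Let $w=\hat w_t$. Sandwich $1\{S_w>x\}$ and $1\{S_w\ge x\}$ between two linear ramps of width $\eta=\eps/L$. Each ramp is $\eta^{-1}$ times a difference of two functions of the form $(S_w-x')_+$. It is also a mixture of indicators. Apply Lemma~\ref{l4} with $V$ equal to the positive and negative parts of $DQ$ and $(1-D)Q$. By (\ref{mix}) and (\ref{las}),
\[
|(\Pn-E)Qg_t(S_w)|\lesssim\sqrt{L/n}+\frac{\sqrt{L/n}\,\|w-w^*\|_1+1/n}{\eta}+\sqrt L\,\eta=o(\eps).
\]
The three terms come from the ramps at $w^*$, their increments, and the gap between the ramps.

\emph{Step 3: locating the scale.} The minimum of the Lasso objective subject to $\beta_1=t$ is convex in $t\in\mathbb R$. For $t>0$ it has the subgradient
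\[
\Pn\{X_1g_t(S_{\hat w_t})\}+\lambda=\Pn\{Qg_t(S_{\hat w_t})\}-\omega\T\Pn\{Wg_t(S_{\hat w_t})\}+\lambda.
\]
By the optimality conditions for $\hat w_t$, the last two terms total at most $\lambda(\|\omega\|_1+1)\le C\eps$ in absolute value. This $C$ does not depend on $C_0$. By Step 2 and Lemma~\ref{l3}(c), the first term at $t_\pm$ equals $\pm k_{t_\pm}C_0\eps+o(\eps)$.

For $C_0$ large, the subgradient is thus negative at $t_-$ and positive at $t_+$. Therefore $t_1\in[t_-,t_+]$, and (\ref{las}) applies to $\hat w$. \qed

\subsection{Proof of Theorem~\ref{t4}}

Consider round $k\in\{2,3\}$, put $r=r_k$, and condition on the earlier folds. Assume that $\|\hat w-w^*\|\lesssim\eps$ and
\begin{equation}\label{inp}
L|R(t_{k-1})|^{1/2}=o(r).
\end{equation}
For $k=2$ this follows from the preceding proof, because $L\eps^{1/2}\le n^{-3/20}L^{-3}$. We verify it for $k=3$ in Step 3.

\emph{Step 1: the decorrelating vectors.} We have $E\hat H=H(\hat w;b,y)$ and $E\hat x=q(\hat w;b,y)-H(\hat w;b,y)\hat w$. Lemmas~\ref{l1} and \ref{l3}(b) give
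\[
\|E\hat H-H\|+\|E(\hat H\omega+\hat x)\|\lesssim\sqrt L\,(n^{-1/5}+\eps)+L|R(t_{k-1})|^{1/2}+n^{-3/10}=o(r).
\]
Each entry of $\hat H$, $\hat H\theta$ and $\hat H\omega+\hat x$ is an average of two sub-Gaussian factors times $g'_{b,y}(\hat S)$. This weight lies in $[0,Cn^{1/5}]$ and has bounded mean. Truncate the factors at $C\sqrt L$ and apply Bernstein's inequality. With probability tending to one, all these entries are within $CL^{3/2}n^{-2/5}\le\lambda'$ of their means.

So $\theta$ and $\omega$ are feasible. Let $u$ be $\hat\theta-\theta$ or $\hat\omega-\omega$. Then $\|u\|_1\le2\sqrt s\|u\|$, and
\[
(c-4s\lambda')\|u\|^2\le u\T\hat Hu\le2\lambda'\|u\|_1+2r\|u\|.
\]
Since $\sqrt s\lambda'\le r$, we obtain
\begin{equation}\label{dec}
\|u\|\lesssim r,\qquad \|u\|_1\lesssim\sqrt s\,r.
\end{equation}

\emph{Step 2: uniform expansions.} For each $x$, the indicators $1\{\hat S>x\}$ and $1\{S_*>x\}$ differ with probability $O(\eps)$. With (\ref{mix}) and Lemmas~\ref{l2} and \ref{l4}(a), this gives
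\[
\sup_{t>0}|\Pn\{\hat Sg_t(\hat S)\}-R(t)|\lesssim\sqrt L\,\eps=o(n^{-1/4}).
\]
Hence $t^*\in\mathcal T$ and $|R(t)|\le2n^{-1/4}$ on $\mathcal T$. So $\mathcal T$ is a compact subset of the range covered by Lemma~\ref{l3}.

By (\ref{dec}), Lemma~\ref{l3}(c), and Lemma~\ref{l4}(a) applied to each coordinate of $W$,
\[
|u\T\Pn\{Wg_t(\hat S)\}|\lesssim\|u\|_1\lambda+\|u\|\{\eps+|R(t)|\}\lesssim r\eps+|R(t)|/L.
\]
Put $G_t(V)=(\Pn-E)\{Vg_t(\hat S)\}$. Lemma~\ref{l3}(c) now gives, uniformly on $\mathcal T$,
\begin{align}
T_1(t)&=w_j^*-G_t(\theta\T W)+O\{|R(t)|+r\eps+n^{-3/5}\},\label{e1}\\
T_2(t)&=\{k_t+o(1)\}R(t)+G_t(Q)+O(r\eps+n^{-3/5}).\label{e2}
\end{align}
For both choices of $V$, $\sup_t|G_t(V)|=O_p(n^{-1/2})$ by Lemma~\ref{l4}(a).

\emph{Step 3: the second fold.} Here $r\eps\le n^{-9/20}$. Since $|T_2(t_2)|\le|T_2(t^*)|$ and $R(t^*)=0$, (\ref{e2}) gives $|R(t_2)|\lesssim n^{-9/20}$ with probability tending to one. Then $L|R(t_2)|^{1/2}\lesssim Ln^{-9/40}=o(r_3)$, which is (\ref{inp}) for $k=3$.

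\emph{Step 4: coverage.} On the third fold, $r\eps\le n^{-1/2}L^{-7}$. Therefore
\[
T_1(t^*)-w_j^*=-G_{t^*}(\theta\T W)+o_p(n^{-1/2}),\qquad T_2(t^*)=G_{t^*}(Q)+o_p(n^{-1/2}).
\]
The variables $Vg_{t^*}(\hat S)$ have means $o(1)$ and bounded fourth moments.

Their variances are bounded below. To see this, note that $g_{t^*}(\hat S)\ge1/2$ on $B=\{D=0,\ 0\le\hat S\le c\}$. Assumption~\ref{a4} and Lemma~\ref{l1} give $E\{(\theta\T W)^21_B\}\ge c$ and $P(B)\ge c$. Since $P(|Q|\le\eta)\le2M\eta$ for every $\eta$, also $E(Q^21_B)\ge c$.

The entries of $(\Pn-E)WW\T$ are at most $\lambda$ with probability tending to one. So (\ref{dec}) gives $\Pn(u\T W)^2\lesssim r^2(1+s\lambda)=o(1)$, and each $\hat\sigma_i^2(t^*)$ is consistent for the corresponding variance.

By Lyapunov's theorem, each of the two studentized statistics at $t^*$ exceeds $z_{\alpha/4}$ in absolute value with probability $\alpha/2+o(1)$. If neither does, then $t^*$ is accepted and $w_j^*\in\mathrm{CI}$.

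\emph{Step 5: length.} Since $|g_t|\le1$, we have $\sup_t\hat\sigma_i(t)=O_p(1)$. By (\ref{e2}), $|R(t)|=O_p(n^{-1/2})$ uniformly over accepted $t$. By (\ref{e1}), $|T_1(t)-w_j^*|=O_p(n^{-1/2})$ uniformly over the same set. \qed

\subsection{Proof of Corollary~\ref{c1}}

Constants here depend on $M_0$ and the kernel. Assumptions~\ref{a1} and \ref{a2} are immediate. Let $\mu=\mu_1-\mu_0$, $m^2=\mu\T\nu$ and $Z=\nu\T(X-\mu_0)/m$. Then $c\le m\le C$ and $Z\mid D\sim N(mD,1)$. The residual $X-\mu_0-\mu Z/m$ is centered and independent of $(Z,D)$. Hence a solution of (\ref{ee}) for the single feature $Z$ also solves the full equation.

Theorem~\ref{t1} provides such a solution. Let $\kappa>0$ be the mean of $-g$ in the minority class. Gaussian integration by parts turns $E(Zg)=0$ into $E(\partial g/\partial Z)=m\pi\kappa$. So the slope is positive, and we may write $\tX\T v=Z-a$.

If $y=\infty$, this identity reads $E\{K_b(Z-a)\mid D=0\}=\rho m$, with left side $\phi(a)$ when $b=0$. Thus $b\le C$ and $|a|\le C$.

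If $y<\infty$, then $b=0$. The hinge risk is at least $c\|\beta\|$ and its minimum is at most one, so $y\ge c$. The equations are
\[
\kappa=\Phi(a+y-m),\qquad \Phi(-a)=\rho\kappa,\qquad (1-\pi)\phi(a)+\pi\phi(a+y-m)=m\pi\kappa.
\]
The first two give $\kappa\ge\max\{\Phi(a-m),\Phi(-a)\}\ge c$, and then $a\le C$. If $a<0$, they give $a+y-m\ge|a|$, and the third gives $\phi(a)\ge c$. So $|a|\le C$ again.

Since $S_*=(m/\nu_1)(Z-a)$, Assumption~\ref{a3}(i) holds with $w_j^*=\nu_j/\nu_1$. In each class, $(S_*,X_2,\dots,X_p)$ is Gaussian with bounded mean and well-conditioned covariance. This gives Assumption~\ref{a4}.

Finally, under the weighting that defines $H$ and $q$, the covariance of $X$ is $\Sigma+(\tau-1)\mu\mu\T/m^2$, where $\tau$ is the weighted variance of $Z$. For $\tau>0$ its inverse is $\Sigma^{-1}$ plus a multiple of $\nu\nu\T$. By block inversion, the slope coordinates of $\theta$ and $\omega$ are linear combinations of columns $1$ and $j$ of this inverse. So Assumption~\ref{a5} holds. The case $\tau=0$ follows by continuity, since $H$ remains invertible. \qed

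\end{document}
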